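# Periodic Optimal Strategies for Typical Discounted LIMIDs with Fallible Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study limited memory influence diagrams (LIMIDs) in which one stage is repeated over time and utilities are discounted. We assume that all probabilities are positive, that only chance nodes carry information between stages, and that the value nodes can tell different policies apart. The numbers of states and of decision makers are arbitrary, and solubility is not assumed. The infinite-horizon problem is undecidable for this class.

We show that for all utilities and discount factors outside a closed set of Hausdorff codimension at least one, the optimal pure strategy is unique and eventually periodic. For rational data outside this set it can be computed exactly. There is then also a number $K$, independent of the horizon, such that every pure strategy which cannot be improved within $K$ consecutive stages is globally optimal. The bound on the exceptional set is sharp, and periodicity can fail on an open set when decisions are remembered without error.

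*Key words:* Influence diagram; limited memory; local and global maxima; partially observed Markov decision process; policy updating; turnpike theorem; typical periodic optimization.

## 1 Introduction

The subject of this article is the exact solution of decision problems which run over many stages and in which the decision makers cannot remember the past.

Lauritzen and Nilsson (2000, 2001) introduced LIMIDs to describe such problems, and proposed to improve a strategy by updating one policy at a time. They showed that this gives a global maximum in the diagrams they called soluble; see also Koller and Milch (2003) and Parmentier *et al.* (2020). However, their motivating case, a partially observed Markov decision process with limited memory, is usually not soluble. The general results for insoluble diagrams are largely negative. Optimization is NP-hard even in very sparse diagrams (Mauá *et al.* 2012), and searching over joint changes of several policies is hard as well (Mauá and Cozman 2016). With an infinite horizon the problem is undecidable, even when utilities are discounted and nothing is observed (Madani *et al.* 2003).

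**Example 1 (PIGS)** In the main example of Lauritzen and Nilsson, a pig is either healthy or ill and is tested every month. The breeder knows only the current test result and the age of the pig, and decides whether to give an injection. There are four pure policies for each month: *never* treat, *always* treat, treat after a positive test (*direct*), and treat after a negative test (*reverse*). With three decisions, the authors found by enumeration that policy updating reaches the global maximum.

Now let the story continue, and give month $t$ the weight $\beta^t$. This may reflect interest, or the fact that in each month the pig is sold with probability $1-\beta$. A pure strategy becomes an infinite word in four letters. Does the best word have a finite description, and can local improvements find it? □

We answer both questions affirmatively for typical parameters, under two assumptions made precise in Section 2.3. The first is that memory is fallible: all probabilities are positive, and every arc between stages starts at a chance node. The second is that different policies for a stage induce different distributions on the parents of the value nodes. Both hold in PIGS.

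Fix the probabilities, and let $N$ be the number of entries in the utility tables of a stage. We show that there is a closed set of Hausdorff dimension at most $N$, in the $(N+1)$-dimensional space of utilities and discount factors, outside which the following hold.

- The optimal pure strategy is unique, eventually periodic, and unchanged by small changes of the parameters (Theorem 2).
- For some $K$ independent of the horizon, every pure strategy that is optimal against changes in $K$ consecutive stages is a global maximum. One cycle of such updates finds a global maximum (Theorem 3).
- For rational data, a finite computation returns the optimal infinite strategy and certifies it (Theorem 4).

The method also applies when the tables change arbitrarily over $T$ stages, provided each decision and its parents feed into a value node. If the discount factor and one common utility table are perturbed at random, blocks of length of order $\log T$ suffice with high probability (Corollary 1). Section 5 shows that the exceptional set can have dimension exactly $N$, that our class contains undecidable problems, and that fallibility cannot be dropped. We do not treat the undiscounted case.

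Discounting makes approximate optimization easy, since the distant future can be ignored. The difficulty with exact optimization is that the optimal strategy may come arbitrarily close to a tie between two policies, and each such near tie is settled by ever more distant stages. We prove that typically this does not happen (Theorem 1).

For fully observed finite processes, the corresponding turnpike theorem is due to Shapiro (1968). Under partial observation, optimal sequences can be aperiodic, as in the search problem of Matula (1964) and the observation problem of Dance and Silander (2019). Near ties in discrete optimization are usually excluded by perturbing each coefficient independently (Beier and Vöcking 2006). Here finitely many parameters are shared by infinitely many stages.

The closest results come from dynamical systems. Hunt and Ott (1996) conjectured that time averages are typically maximized on periodic orbits. Contreras (2016) and Hao *et al.* (2026) proved versions of this with perturbations from infinite-dimensional spaces of functions, and Gao *et al.* (2025) treated expanding maps of the circle. A discounted version on the circle was raised by Bamón *et al.* (2006) and studied under a twist condition by Lopes and Oliveira (2018). Typical periodicity is also known for classes of piecewise contractions (Nogueira *et al.* 2014; Gaivão and Pires 2024). There the switching surfaces are given, whereas in our problem they are determined by an unknown value function.

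A single near tie is unlikely, by an estimate of the kind used for Bernoulli convolutions (Peres and Schlag 2000). But there are far too many possible ties for a union bound. Our main step is to observe that a large set of nearly optimal words must contain many *pairs* which branch from a common past, and that all these pairs are nearly tied at once. This forces the number of nearly optimal words to grow slowly, after which a union bound works. We compare the parameter-dependent set of words with a fixed reference set, an idea related to the universal projection theorem of Bárány *et al.* (2024).

## 2 Describing staged LIMIDs

### 2.1 Diagrams and specifications

A LIMID is a directed acyclic graph with chance, decision and value nodes. Value nodes have no children, and the other nodes have finite state spaces. We write $\mathrm{pa}(n)$ for the parents of $n$ and $\mathrm{fa}(n)=\mathrm{pa}(n)\cup\{n\}$. A *policy* for a decision $d$ gives a distribution over its actions for each configuration of $\mathrm{pa}(d)$. It is *pure* if these distributions are degenerate. A *strategy* has one policy for each decision node.

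A *staged LIMID* has stages $t=0,1,\ldots$, each with a copy of the chance nodes $\Gamma$, the decision nodes $\Delta$ and the value nodes $\Upsilon$. For some $\ell\ge1$, the parents of a node in stage $t$ lie in stages $t-\ell,\ldots,t$, and the pattern of arcs is the same for all $t$. The *interface* $I_t$ consists of the nodes in stages before $t$ which have a child in stage $t$ or later. The joint distribution of $I_0$ is part of the specification.

The probability tables of stage $t$ depend only on the *phase* of $t$, its residue modulo a period $p$. The utility tables of a stage form a vector in $\mathbb R^N$. At stage $t$ this vector is $U_t+\theta$, where $U_t$ depends only on the phase and $\theta$ is common to all stages. The main case is the *stationary* one, with $p=1$ and $U_t=0$. Taking $p=T$ covers tables that vary arbitrarily over $T$ stages.

Utilities in stage $t$ are multiplied by $\beta^t$, where $0<\beta<1$, and their expected sum is to be maximized. In the problem with *horizon* $T$, the sum runs over $t<T$ and a terminal utility $\beta^Tg(I_T)$ is added. We hold everything fixed except the parameter

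$$z=(\theta,\beta).$$

### 2.2 Strategies as words

A *stage rule* consists of a pure policy for each decision in a stage. We identify two stage rules if they produce the same decisions for every configuration of the interface and the chance nodes of the stage. Let $A$ be the finite set of stage rules, and assume $|A|\ge2$.

A pure strategy is then a word $\omega=\omega_0\omega_1\cdots$ with letters in $A$. Random strategies do no better than pure ones. For a finite horizon this is because expected utility is affine in each policy, and the infinite case follows by truncation.

We write $|w|$ for the length of a word and $w_{<j}$ for its first $j$ letters. A finite word $x$ used from stage $0$ is a *history*, and its phase is that of $|x|$. Let $\varphi(x,a)\in\mathbb R^N$ list the distributions of $\mathrm{pa}(u)$, $u\in\Upsilon$, in stage $|x|$, when $x$ is followed by the rule $a$. The expected utility in that stage is

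$$r_\theta(x,a)=(U_{|x|}+\theta)\cdot\varphi(x,a).$$

Vectors are always measured in the maximum norm.

### 2.3 Two assumptions

**(A) Fallible memory.** The interface consists of chance nodes. All entries of the probability tables, and of the distribution of $I_0$, are at least $\varepsilon$, where $0<\varepsilon\le1/2$.

**(B) Separation.** There is $\sigma>0$ such that $|\varphi(x,a)-\varphi(x,a')|\ge\sigma$ for all histories $x$ and all $a\ne a'$.

Assumption (A) allows decision makers to see any fixed window of past observations. It also allows them to write to memory nodes, or send messages to later stages, provided these are subject to some noise.

**Lemma 1** *Under (A) there is $\lambda<1$, depending only on the diagram and $\varepsilon$, such that for all histories $x,x'$ of the same phase, all words $w$ and all $a\in A$,*

$$|\varphi(xw,a)-\varphi(x'w,a)|\le2\lambda^{|w|}.$$

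**Proof:** Under a pure strategy the interfaces form a Markov chain. The set $I_{t+\ell}$ consists of chance nodes in stages $t,\ldots,t+\ell-1$. Hence each of its configurations has probability at least $\varepsilon'=\varepsilon^{\ell|\Gamma|+1}$, given $I_t$. Every $\ell$ stages therefore contract total variation distance by the factor $1-\varepsilon'\ge 1/2$, and we may take $\lambda=(1-\varepsilon')^{1/\ell}$. □

We call the diagram *priced* if for every decision $d$ there is a value node $u$ with $\mathrm{fa}(d)\subseteq\mathrm{pa}(u)$.

**Lemma 2** *A priced diagram satisfying (A) satisfies (B) with $\sigma=\varepsilon^{(\ell+1)|\Gamma|+1}$.*

**Proof:** Under any strategy, each configuration of $I_t$ and the chance nodes of stage $t$ has probability at least $\sigma$. Choose one at which $a$ and $a'$ produce different decisions. Let $d$ be the first decision, in a topological order, on which they differ there. The parents of $d$ have the same values under both rules.

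Take $u$ with $\mathrm{fa}(d)\subseteq\mathrm{pa}(u)$. By (A), it lies in the same stage as $d$. The configuration of $\mathrm{pa}(u)$ produced by $a$ has probability at least $\sigma$ under $a$. It has probability zero under $a'$, which chooses another action at these values of $\mathrm{pa}(d)$. □

**Example 2 (The assumptions in PIGS)** Stage $t$ contains the test, the decision $d_t$ and the next state of health $h_{t+1}$. There are two value nodes, with parents $d_t$ and $h_{t+1}$ respectively, and the interface is $h_t$.

The pig is initially ill with probability $0.1$. The test is positive with probability $0.8$ if it is ill and $0.1$ if it is healthy. A healthy pig falls ill with probability $0.2$, or $0.1$ if treated. An ill pig remains ill with probability $0.9$, or $0.5$ if treated. Thus (A) holds.

The diagram is not priced, but (B) holds too. If the pig is ill with probability $\xi$, the four rules treat with probabilities $0$, $1$, $0.1+0.7\xi$ and $0.9-0.7\xi$. The only coincidence is between *direct* and *reverse* at $\xi=4/7$. For these two rules the probabilities of illness in the next month differ by $0.32\xi-0.08$, which is not zero at $\xi=4/7$. Compactness of $[0,1]$ gives (B). □

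### 2.4 Regrets and the margin

For a history $x$ and a finite or infinite word $v$, put

$$J_z(x,v)=\sum_{j<|v|}\beta^jr_\theta(xv_{<j},v_j).$$

Let $V_z(x)$ be the supremum of $J_z(x,v)$ over infinite words $v$. Let $V_z(x,a)=r_\theta(x,a)+\beta V_z(xa)$ be the supremum over those beginning with $a$. The *regret*

$$e_z(x,a)=V_z(x)-V_z(x,a)$$

is non-negative, and for each $x$ it vanishes for at least one $a$. For finite $v$, telescoping gives

$$J_z(x,v)=V_z(x)-\beta^{|v|}V_z(xv)-\sum_{j<|v|}\beta^je_z(xv_{<j},v_j).\tag{1}$$

**Definition 1** A word $x$ is *exact* at $z$ if $e_z(x_{<j},x_j)=0$ for all $j<|x|$. The *margin* $\gamma(z)$ is the infimum of $e_z(x,a')$ over all finite exact words $x$ and all pairs $a\ne a'$ with $e_z(x,a)=0$.

By (1), the optimal pure strategies for the infinite horizon are the infinite exact words. If $\gamma(z)>0$ there is only one, which we denote by $\omega^*$.

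For our estimates we fix $R\ge1$ and $0<b<1$, with $|U_t|\le R$ and $|g|\le R$, and work in the box

$$\Omega=[-R,R]^N\times[0,b].$$

The definitions above also make sense for $\beta=0$. We fix a rational $\rho$ with $\max(\lambda,b)\le\rho<1$, and put $D=8RN/(1-b)^2$.

**Lemma 3** *Assume (A), and let $z,z'\in\Omega$.*

*(a) $|J_z(x,v)|\le D$ and $|V_z(x)|\le D$.*

*(b) The functions $J_z(x,v)$ and $e_z(x,a)$ are $D$-Lipschitz in $z$.*

*(c) If $x,x'$ have the same phase, then replacing the history $xw$ by $x'w$ changes each of $J_z(\cdot,v)$, $V_z(\cdot)$, $V_z(\cdot,a)$ and $e_z(\cdot,a)$ by at most $D\rho^{|w|}$.*

*(d) The margin is $D$-Lipschitz. If $D|z-z'|<\gamma(z)$, then $z$ and $z'$ have the same infinite exact word.*

**Proof:** We have $|r_\theta|\le2RN$ and $|r_\theta-r_{\theta'}|\le N|\theta-\theta'|$. By Lemma 1, the replacement in (c) changes $r_\theta$ by at most $4RN\lambda^{|w|}$. Summing over stages, and using $\sum_j|\beta^j-\beta'^j|\le|\beta-\beta'|/(1-b)^2$, gives (a)–(c) for $J$ with $D/2$ in place of $D$. These bounds pass to suprema. The regret is a difference of two suprema, so (a)–(c) follow.

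For (d), suppose that $\gamma'=\gamma(z)-D|z-z'|>0$, and let $\omega^*$ be exact at $z$. After the history $\omega^*_{<t}$, every letter other than $\omega^*_t$ has regret at least $\gamma'$ at $z'$. So $\omega^*$ is also the only infinite exact word at $z'$, and $\gamma(z')\ge\gamma'$. The last inequality is trivial when $\gamma'\le0$, and we may interchange $z$ and $z'$. □

## 3 Ties within staged LIMIDs

Throughout this section we assume (A) and (B). We let $\nu$ be a Borel measure on $\Omega$ such that, for some $H>0$ and $0<\tau\le1$,

$$\nu(\text{any cube of side }s)\le Hs^{N+\tau}.\tag{2}$$

A distribution with bounded density satisfies (2) with $\tau=1$. All constants may depend on the diagram, including its state spaces, and on $\varepsilon,\sigma,R,b,\rho,H,\tau$. They do not depend on $p$ or otherwise on the tables. The value of $C$ may change from line to line.

### 3.1 A single comparison

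A *comparison* is a function of the form

$$F_{x,v,v'}(z)=J_z(x,v)-J_z(x,v'),$$

where $v$ and $v'$ are finite words of the same length with different first letters.

**Lemma 4** *There are constants $C$ and $\kappa>0$ such that, for every comparison $F$ and every $\eta>0$,*

$$\nu\{z:|F(z)|\le\eta\}\le C\eta^\kappa.$$

**Proof:** We may assume $\eta<1$. The function $F$ is affine in $\theta$, and the coefficient of each $\theta_i$ is a polynomial in $\beta$ with coefficients in $[-1,1]$. By (B), we can choose $i$ so that this polynomial $G$ satisfies $|G(0)|\ge\sigma$.

Choose $b<b_1<b_2<1$. On the complex disc of radius $b_2$ we have $|G|\le M=1/(1-b_2)$. By Jensen's formula, the number of zeros $\zeta_j$ of $G$ in the open disc of radius $b_1$ is at most a constant $m$.

Divide $G$ by the Blaschke product for that disc with these zeros. The quotient $\tilde G$ has no zeros in the disc, is bounded by $M$, and satisfies $|\tilde G(0)|\ge\sigma$. Harnack's inequality, applied to $\log(M/|\tilde G|)$, bounds $|\tilde G|$ below on $[0,b]$ by a positive constant. Each Blaschke factor has modulus at least $|\beta-\zeta_j|/2$. Hence, for $0<s\le1$,

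$$|G(\beta)|\ge s^m/C\tag{3}$$

for all $\beta\in[0,b]$ outside at most $m$ intervals of length $2s$.

The part of $\Omega$ where $\beta$ lies in these intervals is covered by $Cs^{-N}$ cubes of side $s$. Its measure is thus at most $Cs^\tau$.

For the remaining part, divide the range of the $N$ coordinates other than $\theta_i$ into at most $C\eta^{-N}$ cubes of side $\eta$. Suppose $z$ and $z'$ lie over the same cube and satisfy both (3) and $|F|\le\eta$. Let $z''$ be $z$ with $\theta_i$ replaced by $\theta_i'$. Then $|z''-z'|\le\eta$, so Lemma 3(b) gives

$$|\theta_i-\theta_i'|\,|G(\beta)|=|F(z)-F(z'')|\le(2+2D)\eta.$$

Thus the points in question over each cube are covered by $Cs^{-m}$ cubes of side $\eta$. Altogether,

$$\nu\{|F|\le\eta\}\le Cs^\tau+C\eta^\tau s^{-m}.$$

Taking $s=\eta^{\tau/(m+\tau)}$ proves the lemma with $\kappa=\tau^2/(m+\tau)$. □

### 3.2 Good words

**Definition 2** A word $w$ is *$(i,\eta)$-good* at $z$ if there is a history $x$ of phase $i$ such that $e_z(xw_{<j},w_j)\le\eta$ for all $j<|w|$. Let $W_z(i,k)$ be the set of $(i,\rho^k)$-good words of length $k$, and put

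$$h_z(k)=\max_i\frac1k\log|W_z(i,k)|.$$

Clearly $0\le h_z(k)\le\log|A|$. A factor of an $(i,\eta)$-good word, starting at position $j$, is $(i+j,\eta)$-good.

For each phase $i$ we fix a reference history $x^i$ of that phase. The next lemma says that whenever two good words branch after a long common part, a comparison determined by the two words is small.

**Lemma 5** *Suppose that $yv$ and $yv'$ are $(i,\rho^L)$-good at $z$, where $|y|\ge L$, $|v|=|v'|=L$ and $v_0\ne v_0'$. Then*

$$|F_{x^iy,v,v'}(z)|\le8D\rho^L.$$

**Proof:** Let $x$ be a history showing that $yv$ is good. By (1),

$$|J_z(xy,v)-V_z(xy)|\le D\rho^L+\frac{\rho^L}{1-b}\le2D\rho^L.$$

Two applications of Lemma 3(c) give $|J_z(x^iy,v)-V_z(x^iy)|\le4D\rho^L$. The same holds for $v'$. □

The good words depend on $z$, so Lemma 4 cannot be applied to them directly. We enclose them in sets which are constant on small cells of parameters. Fix an integer $q\ge2$ and a constant $c$ by

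$$\kappa q\ge2(N+2),\qquad c=\frac{\kappa}{12}\log\frac1\rho.$$

Let $k$ be an integer with $\rho^k\le1/4$, and write $L=qk$. Partition $\Omega$ into at most $C\rho^{-(N+1)k}$ *cells* of diameter at most $\rho^k/(4D)$. By the choice of $q$,

$$(\text{number of cells})\cdot\rho^{\kappa L/2}\le C\rho^k.\tag{4}$$

Choose a point $z_Q$ in each cell $Q$. Let $B_Q(i)$ be the set of words of length $k$ which are $(i,\rho^k/2)$-good at $z_Q$. Concatenating, we obtain a set of words of length $L$,

$$\mathcal B_Q(i)=B_Q(i)\,B_Q(i+k)\cdots B_Q(i+(q-1)k).$$

**Lemma 6** *For all $z\in Q$ and all phases $i$,*

$$W_z(i,L)\subseteq\mathcal B_Q(i)\qquad\text{and}\qquad|\mathcal B_Q(i)|\le e^{Lh_z(k)}.$$

**Proof:** Regrets at $z$ and $z_Q$ differ by at most $\rho^k/4$. Since $\rho^L\le\rho^k/4$, each of the $q$ pieces of a word in $W_z(i,L)$ belongs to the corresponding set $B_Q$. This gives the inclusion. Also $B_Q(j)\subseteq W_z(j,k)$ for every phase $j$, which gives the bound. □

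### 3.3 Counting branching pairs

We now show that, for most parameters, the growth rate of the good words falls when we pass to longer words.

**Lemma 7** *There is a Borel set $E_k$ with $\nu(E_k)\le Cp\rho^k$ such that, for $z\in\Omega\setminus E_k$,*

$$h_z(3qk)\le\max\left\{\tfrac23h_z(k),\;h_z(k)-c\right\}+\frac{\log2}{3qk}.$$

**Proof:** Fix a cell $Q$ and a phase $i$. Let $\mathcal B_1,\mathcal B_2,\mathcal B_3$ be the sets $\mathcal B_Q(i)$, $\mathcal B_Q(i+L)$ and $\mathcal B_Q(i+2L)$. Denote their sizes by $n_1,n_2,n_3$, and put $n=n_1n_2n_3$.

A *fork* is an ordered pair of words in $\mathcal B_1\mathcal B_2\mathcal B_3$ with the same first block and different second blocks. There are at most $n^2/n_1$ forks. The longest common prefix $y$ of a fork satisfies $L\le|y|<2L$. Let $v$ and $v'$ be the next $L$ letters of the two words, and associate with the fork the comparison $F_{x^iy,v,v'}$.

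Let $X(z)$ be the number of forks whose comparison has absolute value at most $8D\rho^L$ at $z$. The forks do not depend on $z$, so Lemma 4 gives

$$\int X\,d\nu\le C\,\frac{n^2}{n_1}\,\rho^{\kappa L}.$$

By Markov's inequality,

$$X(z)\le\frac{n^2}{n_1}\,\rho^{\kappa L/2}\tag{5}$$

outside a set of measure at most $C\rho^{\kappa L/2}$. Let $E_k$ be the union of these sets over all $Q$ and $i$. By (4), it has measure at most $Cp\rho^k$.

Now let $z\in Q\setminus E_k$ and $S=W_z(i,3L)$. By Lemma 6, $S\subseteq\mathcal B_1\mathcal B_2\mathcal B_3$. By the Cauchy–Schwarz inequality, at least $|S|^2/n_1$ ordered pairs of words in $S$ have the same first block. At most $|S|n_3$ of these pairs also have the same second block. The others are forks, and by Lemma 5 *every one* of them is counted by $X(z)$. Thus (5) gives

$$|S|\,(|S|-n_1n_3)\le n^2\rho^{\kappa L/2},$$

and hence $|S|\le n_1n_3+n\rho^{\kappa L/4}$. Writing $h=h_z(k)$ and using Lemma 6, we obtain

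$$|S|\le e^{2Lh}+e^{3L(h-c)}.$$

Taking logarithms, dividing by $3L$ and maximizing over $i$ completes the proof. □

Once the growth rate is small, we can exclude all near ties together.

**Lemma 8** *There is a Borel set $E_k'$ with $\nu(E_k')\le Cp\rho^k$ such that, for $z\in\Omega\setminus E_k'$,*

$$h_z(k)\le c\quad\Longrightarrow\quad\gamma(z)\ge\rho^{qk}.$$

**Proof:** Call a cell $Q$ *sparse* if $|\mathcal B_Q(i)|\le e^{cL}$ for all $i$. For each sparse cell we list the following comparisons, always with $v_0\ne v_0'$:

1. $F_{x^iy,v,v'}$ for every phase $i$, all $y\in\mathcal B_Q(i)$ and all $v,v'\in\mathcal B_Q(i+L)$;
2. $F_{y_{<t},v,v'}$ for every $t<L$, all $y\in\mathcal B_Q(0)$ and all $v,v'\in\mathcal B_Q(t)$.

The list for one cell has at most $(p+L)e^{3cL}=(p+L)\rho^{-\kappa L/4}$ members. Let $E_k'$ be the set where some listed comparison has absolute value at most $8D\rho^L$. By Lemma 4 and (4),

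$$\nu(E_k')\le C(p+L)\rho^{\kappa L/4}\rho^k\le Cp\rho^k.$$

Suppose that $h_z(k)\le c$ and $\gamma(z)<\rho^L$. The cell $Q$ containing $z$ is sparse by Lemma 6. There are an exact word $x$, of length $t$ say, and letters $a\ne a'$ with $e_z(x,a)=0$ and $e_z(x,a')<\rho^L$. Extend $a$ and $a'$ by letters of zero regret to words $v$ and $v'$ of length $L$. Both belong to $W_z(t,L)\subseteq\mathcal B_Q(t)$.

If $t\ge L$, let $y$ consist of the last $L$ letters of $x$, and let $i$ be the phase of $t-L$. Then $y\in\mathcal B_Q(i)$, and $yv$ and $yv'$ are $(i,\rho^L)$-good. By Lemma 5, a comparison of the first kind is at most $8D\rho^L$ in absolute value.

If $t<L$, then $x$ is a prefix of an exact word of length $L$, which belongs to $\mathcal B_Q(0)$. So $F_{x,v,v'}$ is a comparison of the second kind, and (1) gives $|F_{x,v,v'}(z)|\le4D\rho^L$.

In both cases $z\in E_k'$. □

### 3.4 The distribution of the margin

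**Theorem 1** *Assume (A) and (B), and let $\nu$ satisfy (2). There are constants $C$ and $\alpha>0$, not depending on $p$, such that for all $\eta>0$,*

$$\nu\{z\in\Omega:\gamma(z)<\eta\}\le Cp\,\eta^\alpha.$$

**Proof:** Let $k$ be so large that $\rho^k\le1/4$ and $(\log2)/(3qk)\le c/6$. Put

$$j^*=\left\lceil\frac{6\log|A|}{c}\right\rceil,\qquad k_j=(3q)^jk,\qquad\alpha=\frac1{q(3q)^{j^*}}.$$

The union of the sets $E_{k_j}$ and $E_{k_j}'$, for $0\le j\le j^*$, has measure at most $Cp\rho^k$. Let $z$ lie outside it.

Whenever $h_z(k_j)>c$ and $j<j^*$, Lemma 7 gives

$$h_z(k_{j+1})\le h_z(k_j)-c/3+c/6=h_z(k_j)-c/6.$$

Since $h_z(k_0)\le\log|A|$, there must be some $j\le j^*$ with $h_z(k_j)\le c$. Lemma 8 then gives $\gamma(z)\ge\rho^{qk_j}\ge\rho^{k/\alpha}$. Hence

$$\nu\{\gamma<\rho^{k/\alpha}\}\le Cp\rho^k.$$

For small $\eta$, choose the largest $k$ with $\rho^{k/\alpha}\ge\eta$. The remaining values of $\eta$ are covered by increasing $C$. □

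## 4 Optimal strategies within staged LIMIDs

We define the *exceptional set* by

$$E=\{z\in\mathbb R^N\times(0,1):\gamma(z)=0\}.$$

For $z\notin E$, choose a box $\Omega$ containing $z$ in its interior, and let $K(z)$ be the least positive integer $K$ with

$$8D\rho^K<\gamma(z).\tag{6}$$

### 4.1 Periodic strategies

**Theorem 2** *Assume (A) and (B). The set $E$ is closed in $\mathbb R^N\times(0,1)$ and has Hausdorff dimension at most $N$. In particular, it is nowhere dense and has Lebesgue measure zero.*

*For $z\notin E$, the infinite-horizon problem has a unique optimal pure strategy $\omega^*$. This strategy is eventually periodic, and it remains optimal for all parameters sufficiently close to $z$.*

**Proof:** Closedness, and the last assertion, follow from Lemma 3(d).

Suppose $E$ has dimension greater than $N$. Then some compact subset of $E$, contained in a box $\Omega$, has dimension greater than $N+\tau$ for some $\tau>0$. By Frostman's lemma (Mattila 1995, Theorem 8.8), this subset carries a non-zero measure satisfying (2). Theorem 1 says that $E$ is null for every such measure, a contradiction.

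Let $z\notin E$ and $K=K(z)$. Uniqueness was noted after Definition 1. Suppose $t,t'\ge K$ have the same phase and are preceded in $\omega^*$ by the same $K$ letters. By Lemma 3(c),

$$e_z(\omega^*_{<t'},\omega^*_t)\le D\rho^K<\gamma(z),$$

so $\omega^*_{t'}=\omega^*_t$. Thus the phase and the last $K$ letters evolve deterministically in a set of at most $p|A|^K$ elements. It follows that $\omega^*$ is eventually periodic. □

The initial segment and one period of $\omega^*$ have total length at most $K+p|A|^K$. If $z$ is drawn from a bounded density on $\Omega$, Theorem 1 shows that $K(z)$ has an exponentially decreasing tail. This total length therefore has a polynomially decreasing tail.

### 4.2 Block Policy Updating

We now turn to a finite horizon $T$.

**Definition 3** A pure strategy is a *$K$-local maximum* if no change confined to $K$ consecutive stages increases its expected utility.

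One cycle of *Block Policy Updating* starts from any strategy, pure or random. For $t=0,1,\ldots,T-K$ in turn, it replaces the policies in stages $t,\ldots,t+K-1$ by stage rules that jointly maximize the expected utility, keeping the other policies fixed. If $T<K$, all stages are optimized together.

**Theorem 3** *Assume (A), and let $z\notin E$ and $K\ge K(z)$. For every horizon $T$ and every terminal utility with $|g|\le R$:*

*(a) every $K$-local maximum agrees with $\omega^*$ in all stages $t\le T-K$, and is a global maximum;*

*(b) one cycle of Block Policy Updating produces a global maximum.*

**Proof:** Both claims are trivial if $T<K$. Otherwise let $t\le T-K$ and $x=\omega^*_{<t}$. Use $x$ before stage $t$, and fix any policies for the stages from $t+K$ on. As a function of the block $v\in A^K$ used in between, the expected utility is a constant plus

$$\beta^t\left\{J_z(x,v)+\beta^KY(v)\right\},$$

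where $|Y(v)|\le2RN/(1-b)+R\le D$.

By (1), the expression in braces is at least $V_z(x)-2D\rho^K$ when $v$ is the corresponding block of $\omega^*$. It is at most $V_z(x)-\gamma(z)+2D\rho^K$ when $v_0\ne\omega^*_t$. By (6), every maximizing block therefore begins with $\omega^*_t$.

Induction on $t$ shows that every $K$-local maximum agrees with $\omega^*$ in the stages $t\le T-K$. The same induction applies to the output of one cycle. A pure global maximum is a $K$-local maximum, so it also begins with $\omega^*_{<T-K}$. Finally, both a $K$-local maximum and the output of a cycle are optimal in the last $K$ stages, given this beginning. They are thus global maxima. □

A cycle can be carried out by passing messages between interfaces. The expected utilities from stage $t+K$ on, given $I_{t+K}$, are computed once for the initial strategy, by a backward pass. The distribution of $I_t$ is updated as $t$ advances. For a fixed diagram this takes $O(TK|A|^K)$ arithmetic operations. So for a stationary problem with $z\notin E$, the number of operations for an exact solution is linear in the horizon.

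Since the constants in Theorem 1 do not depend on $p$, we also obtain a result for tables that change from stage to stage.

**Corollary 1** *Fix a priced diagram whose interface consists of chance nodes, and fix $\varepsilon,R,b,H$. There is a constant $C$ with the following property.*

*Take any horizon $T$, any stage-dependent probabilities as in (A), and any utilities $U_0,\ldots,U_{T-1},g$ bounded by $R$. Draw $(\theta,\beta)$ from a density at most $H$ on $\Omega$, and let $0<\delta<1$. With probability at least $1-\delta$, one cycle of Block Policy Updating with*

$$K=\lceil C\log(2T/\delta)\rceil$$

*produces a global maximum. The number of arithmetic operations is polynomial in $T/\delta$.*

**Proof:** Repeat the tables with period $p=T$. Lemma 2 gives (B), with $\sigma$ independent of $T$. By Theorem 1, inequality (6) fails with probability at most $C'T\rho^{\alpha K}$. This is at most $\delta$ if $C$ is large enough. Now apply Theorem 3. □

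### 4.3 Solving the infinite problem

**Theorem 4** *There is an algorithm which, given a staged LIMID satisfying (A) with rational tables and rational $z$, halts if and only if $z\notin E$. When it halts, it returns the initial segment and a period of $\omega^*$.*

**Proof:** Compute a rational box $\Omega$ containing $z$, together with $\rho$ and $D$. Carry out the following for $K=1,2,\ldots$.

For a history $x$, put $\hat x=x$ if $|x|<K$. Otherwise put $\hat x=x^iy$, where $y$ consists of the last $K$ letters of $x$ and $i$ is the phase of $|x|-K$. Define the rational numbers

$$\hat V(x,a)=\max\{J_z(\hat x,v):v\in A^K,\ v_0=a\}.$$

By Lemma 3(a) and (c), $|\hat V(x,a)-V_z(x,a)|\le2D\rho^K$.

Starting from the empty history, repeatedly append a letter that maximizes $\hat V$, with a fixed rule for ties. The choice depends only on finitely many possible values of $\hat x$, so we obtain an eventually periodic word in finite time. Accept this word if, at every step, the chosen letter exceeds all others by more than $4D\rho^K$. This is a finite check.

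If the word is accepted, the regrets of all letters that were not chosen are bounded away from zero. Thus $\gamma(z)>0$ and the word is $\omega^*$. Conversely, suppose (6) holds. By induction the procedure follows $\omega^*$, and each chosen letter leads by at least $\gamma(z)-4D\rho^K>4D\rho^K$. So the word is accepted. □

Under (B), the algorithm therefore halts at every rational point of an open set of full measure. The optimal expected utility is then rational, and is obtained by summing a geometric series of matrices.

## 5 Limits of the results

### 5.1 The size of the exceptional set

**Example 3 (An exceptional set of dimension $N$)** Let $h_t,d_t\in\{0,1\}$, where $d_t$ has no parents. Let $h_0$ be uniform, and let

$$P(h_{t+1}=1\mid h_t,d_t)=\tfrac58+\tfrac14h_t-\tfrac12d_t.$$

The utility in stage $t$ is $c_0+c_1h_t+c_2d_t+c_3h_td_t$. The diagram is priced, (A) holds, and $N=4$. Fix $\beta,c_0,c_1,c_3$ with $c_3>2|c_1|$. We show that for some $c_2$ no optimal pure strategy is eventually periodic.

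The probability $\xi=P(h_t=1)$ is updated by $f_0(\xi)=\xi/4+5/8$ or $f_1(\xi)=\xi/4+1/8$, according to the decision. As a function of $\xi$, the value $V$ has Lipschitz constant at most $\frac43(|c_1|+c_3)$. The advantage of action $1$ over action $0$ is

$$c_2+c_3\xi+\beta\{V(f_1(\xi))-V(f_0(\xi))\}.$$

The last term has Lipschitz constant at most $\frac23(|c_1|+c_3)<c_3$, so the advantage is strictly increasing in $\xi$.

Consider the words that have zero regret from some initial $\xi$. We always have $f_0(\xi)>f_1(\xi')$, and both maps are increasing. So the probability after $0w$ exceeds that after $1w$, and the words $0w0$ and $1w1$ cannot both occur. A set of binary words that is closed under factors and has this property is balanced: the numbers of ones in two words of equal length differ by at most one (Lothaire 2002, Proposition 2.1.3). Hence all optimal pure strategies have a common frequency $\pi(c_2)$ of ones, and every such word of length $n$ has between $n\pi(c_2)-1$ and $n\pi(c_2)+1$ ones.

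Regrets are continuous in $c_2$. So for $c_2'$ close to $c_2$, every word of length $n$ that is exact at $c_2'$ is exact at $c_2$, which gives $|\pi(c_2')-\pi(c_2)|\le2/n$. Thus $\pi$ is continuous. It equals $0$ for very negative $c_2$ and $1$ for very positive $c_2$, so it takes irrational values. At such a value no optimal pure strategy is eventually periodic.

It follows that the projection of $E$ which omits $c_2$ contains an open subset of $\mathbb R^4$. Hence $E$ has dimension exactly $N$. □

### 5.2 Undecidability

Madani *et al.* (2003) proved that the following is undecidable: given a finite Markov decision process without observations, with rational data and discount factor, does some action sequence have expected discounted reward above a given rational threshold? Our assumptions do not remove this obstacle.

**Proposition 1** *The same question is undecidable for stationary priced LIMIDs satisfying (A).*

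**Proof:** Take such a process, with states $S$, rewards $r(s,a)$ and discount factor $\beta$. Choose a rational $\delta$ with $0<\delta<1-\beta$. Form a process on $S\times\{-1,1\}$ which starts and moves as the original one, with initial sign $1$, and keeps its sign. However, at the start and at every step, it jumps with probability $\delta$ to a uniformly chosen state. Let the utility be the sign times $r(s,a)$, and let the discount factor be $\beta/(1-\delta)$.

This is a stationary priced LIMID with positive probabilities. After a jump, the sign is symmetric and independent of the state in $S$, so the expected utility is zero. No jump has occurred by stage $t$ with probability $(1-\delta)^{t+1}$. Hence the expected utility of every action sequence is $1-\delta$ times its original value. □

### 5.3 Memory without error

If a decision node belongs to the interface, Theorem 2 can fail on an open set of parameters. The example embeds the search problem of Matula (1964) in a LIMID.

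**Example 4 (Robust aperiodicity)** Stage $t$ has three decisions and one chance node:

- a flag $f_t\in\{0,1\}$, with parent $m_{t-1}$;
- an action $a_t\in\{1,2\}$, with parent $f_t$;
- a chance node $o_t\in\{0,1\}$, with parents $m_{t-1}$ and $a_t$;
- a memory $m_t\in\{0,1,2\}$, with parents $m_{t-1}$ and $o_t$.

One value node has all of these, and $m_{t-1}$, as parents. The diagram is thus priced. All probabilities are positive, including those of $m_{-1}$. Write $s_{ia}=P(o_t=1\mid m_{t-1}=i,a_t=a)$, and choose

$$s_{11}<s_{21},\qquad s_{22}<s_{12},\qquad\frac{\log(s_{11}/s_{21})}{\log(s_{12}/s_{22})}\ \text{irrational}.$$

Call a configuration *regular* if $f_t=1[m_{t-1}\ne0]$ and $m_t=m_{t-1}o_t$. Consider the open set of parameters with $\beta<1/4$, with utilities below $-10$ at irregular configurations, and with utilities at distance less than $0.1$ from $1[a_t=m_{t-1}]$ at regular ones. We claim that in this set no optimal pure strategy is eventually periodic.

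Given a strategy, replace the policies for all $f_t$ and $m_t$ by the regular ones, and keep those for $a_t$. The two processes can be coupled to agree until the first irregular stage. From that stage on, the old strategy earns less than $-9$ and the new one more than $-1$, discounted to that stage. So an optimal strategy is almost surely regular, and we may assume that it uses the regular policies.

Let $\alpha_t$ be its action when $f_t=1$, and let $\pi_i(t)=P(m_{t-1}=i)$. For $i=1,2$ we have $\pi_i(t+1)=\pi_i(t)s_{i\alpha_t}>0$.

Given $m_{t-1}=i\ne0$, the utility from stage $t$ on is at least $13/15$ if $\alpha_t=i$, and at most $7/15$ otherwise. It always lies between $-2/15$ and $22/15$. The choice of $\alpha_t$ has no effect when $m_{t-1}=0$. Consequently, if $\pi_i(t)>5\pi_{3-i}(t)$, optimality forces $\alpha_t=i$.

Suppose that $(\alpha_t)$ is eventually periodic, with $n_1$ ones and $n_2$ twos in a period. Each period multiplies $\pi_1/\pi_2$ by

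$$(s_{11}/s_{21})^{n_1}(s_{12}/s_{22})^{n_2}\ne1.$$

So this ratio tends to zero or to infinity. If it tends to infinity, then eventually $\alpha_t=1$, and each stage multiplies the ratio by $s_{11}/s_{21}<1$. This is a contradiction, and the other case is symmetric. □

## 6 Perspectives

Solubility guarantees that local optimization succeeds for every specification of a diagram. For discounted staged diagrams satisfying (A) and (B), the present results give a guarantee for almost every choice of utilities and discount factor, whether or not the diagram is soluble. The price is that policies must be updated in blocks, whose length depends on the parameters but, in the stationary case, not on the horizon.

The argument of Section 3 uses little of the graphical structure. It needs only that the rewards are bounded, depend exponentially weakly on the distant past, and are affine in parameters which separate the actions. It therefore applies to other discounted control problems with finitely many actions and uniformly contracting dynamics.

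Three questions remain open. First, the exponent $\alpha$ obtained here is extremely small, so our bounds on $K$ say little about the block lengths needed in practice. Second, we vary the discount factor, and have not shown that typical utilities suffice for every prescribed $\beta$. Third, the proof does not extend to $\beta=1$, because the comparison between two continuations is then no longer determined by a finite segment of each.
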